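# Generic ellipticity of the second variation in shape optimization

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\int_\Omega g(x,u)\,dx$, where $u$ solves a linear Dirichlet problem in $\Omega\subset\mathbb R^d$, among domains with connected boundary and prescribed weighted volume. The second variation is elliptic only where the product of the normal derivatives of the state and the adjoint is nonzero. For almost every member of an explicit family of perturbations of given analytic data, we prove that this product has no zero on any stationary domain with analytic boundary. The second-order necessary conditions are then sufficient for such domains. For residual smooth data, we prove that the product is positive and the second variation is coercive at every smooth local minimum. An example illustrates the results.

## 1. Introduction

Fujii (1994) gives second-order necessary conditions for a class of shape optimization problems, and proposes their strict form as a sufficient condition. He imposes no sign condition on the source term or on the integrand. The leading coefficient of his second variation,
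$$a=\frac{\partial u}{\partial n}\,\frac{\partial p}{\partial n},$$
where $p$ is the adjoint variable, can therefore vanish or change sign on the boundary. We ask whether a stationary domain on which this happens can survive a perturbation of the data.

One might expect that it can. Any smooth domain becomes stationary when a suitable function of $x$ is added to $g$, and this changes neither $u$ nor $p$. Moreover, a change of sign of $a$ persists when the domain and the data vary slightly. We show that the answer is nevertheless negative for generic perturbations, both for analytic stationary domains and for smooth local minima, in every dimension $d\ge2$. For generic data, Fujii's necessary and sufficient conditions coincide on these two classes of domains.

The outline of the sufficiency proof in Fujii (1994) does not exclude that the normalized variations converge to zero, and we do not use that theorem. Later work rests on coercivity; see Dambrine, Pierre (2000) and Eppler (2000). Dambrine, Lamboley (2019) deduce coercivity from positivity under a Gårding-type hypothesis. Cavallina (2021) continues stationary domains whose Hessian is invertible. The regularity theory of Buttazzo et al. (2022) uses sign conditions that keep $a$ positive. Ellipticity, invertibility or a sign condition is thus an assumption in these works. Here we derive the ellipticity.

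The generic sufficiency of second-order conditions in finite dimensions is due to Spingarn, Rockafellar (1979). Generic nondegeneracy for elliptic problems rests on the theorem of Smale (1965); see White (1991), Henry (2005) and Iacopetti, Pacella (2026). That method needs a semi-Fredholm linearization, which is lacking in the usual Hölder and Sobolev spaces when $a$ has a zero. Our main step is to construct a space of holomorphic functions in which, for $a\not\equiv0$, the linearization is semi-Fredholm with *negative* index.

The construction borrows the idea of privileged neighbourhoods from Douady (1965), and that of complex deformation from Aguilar, Combes (1971) and Sjöstrand, Zworski (1991). For the index theory of degenerate pseudodifferential operators on curves, see Elschner (1985). The conclusion is analogous to the theorem of Morawetz (1956) that smooth transonic flows are destroyed by perturbations of the profile.

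In Section 2 we formulate the problem and prove the index theorem. In Section 3 we prove the genericity theorems and give the example.

## 2. The second variation and its index

Let $d\ge2$. By a *domain* we mean a bounded open set $\Omega\subset\mathbb R^d$ bounded by a connected compact hypersurface $\Gamma$. We call it smooth or analytic if $\Gamma$ is of class $C^\infty$ or real-analytic. Let $k(x)\ge0$, $h(x)>0$, $f(x)$ and $g(x,v)$ be smooth for $x\in\mathbb R^d$, $v\in\mathbb R$. The state and the adjoint are defined by
$$\Delta u-ku=f,\quad \Delta p-kp=g_v(x,u)\quad\text{in }\Omega,\qquad u=p=0\quad\text{on }\Gamma. \tag{1}$$
A constant boundary value $\kappa$ reduces to this case on replacing $u$ by $u-\kappa$. The problem is
$$\text{minimize}\quad J(\Omega)=\int_\Omega g(x,u)\,dx\quad\text{subject to}\quad I(\Omega)=\int_\Omega h\,dx=c. \tag{2}$$
For a multiplier $\lambda$, put $F=g(\cdot,0)-\lambda h$. On $\Gamma$, with outward normal $n$, put
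$$\alpha=\partial_nu,\qquad \beta=\partial_np,\qquad a=\alpha\beta,\qquad E=F-a .$$

For a smooth domain, let $\Omega_\rho$ be the domain bounded by $\{x+\rho(x)n(x):x\in\Gamma\}$. We use the standard differentiability properties obtained by transporting (1) to $\Omega$; see Henrot, Pierre (2018, Chapter 5). By the $W^{1,q}$ theory with $q>d$, the functionals $J$ and $I$ are smooth on a small ball of $C^1(\Gamma)$. By the Schauder theory, $\alpha,\beta,E\in C^{1,1/2}(\Gamma)$ depend smoothly on $\rho\in C^{2,1/2}(\Gamma)$. These maps and their derivatives depend continuously on the data, and smoothly on finitely many smooth parameters in the data.

The first variation of $L=J-\lambda I$ is $\int_\Gamma E\rho$. We call $\Omega$ *stationary* if $E=0$ for some $\lambda$.

Let $G$ and $\mathcal H$ be the Green and Poisson operators of the Dirichlet problem for $\Delta-k$, and let $\Lambda=\partial_n\mathcal H$. The first variations of $u$ and $p$ are $\phi=-\mathcal H(\alpha\rho)$ and $-\mathcal H(\beta\rho)+G(g_{vv}\phi)$. Since $a=\nabla u\cdot\nabla p$ on $\Gamma$, the derivative of $E$ at a stationary domain is
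$$P\rho=\beta\Lambda(\alpha\rho)+\alpha\Lambda(\beta\rho)+b\rho+\alpha\,\partial_nG\big(g_{vv}\mathcal H(\alpha\rho)\big), \tag{3}$$
where $b=\partial_n(F-\nabla u\cdot\nabla p)$. Fujii's second variation $\delta^{(2)}J-\lambda\delta^{(2)}I$ is
$$Q(\rho)=\frac12\int_\Gamma\rho P\rho=\int_\Gamma\beta\rho\,\Lambda(\alpha\rho)+\frac12\int_\Gamma b\rho^2+\frac12\int_\Omega g_{vv}\phi^2. \tag{4}$$
The necessary conditions for a minimum are
$$E=0,\qquad Q(\rho)\ge0\ \text{ whenever }\int_\Gamma h\rho=0. \tag{5}$$

We call a stationary domain *nondegenerate* if the symmetric operator
$$\mathcal M(\rho,\mu)=\Big(P\rho-\mu h,\ -\int_\Gamma h\rho\Big)$$
has no nonzero smooth null vector. The operator $\Lambda$ is pseudodifferential with principal symbol $|\xi|$, and $P-2a\Lambda$ has order zero. If $a$ has no zero, then $\mathcal M:C^{2,1/2}\times\mathbb R\to C^{1,1/2}\times\mathbb R$ is Fredholm of index zero. Its kernel is smooth, and its range is the $L^2$-annihilator of its kernel.

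The following lemma is of a known type; compare Dambrine, Lamboley (2019).

**LEMMA 2.1** *Let a smooth domain with $I(\Omega)=c$ satisfy (5). Then $a\ge0$. If, moreover, $a$ has no zero and $\Omega$ is nondegenerate, then $Q$ is $H^{1/2}$-coercive on $\{\int_\Gamma h\rho=0\}$, and for some $c_0>0$*
$$J(\Omega_\rho)\ge J(\Omega)+c_0\|\rho\|_{H^{1/2}}^2\quad\text{whenever }I(\Omega_\rho)=c\text{ and }\|\rho\|_{C^{d+1}}<c_0. \tag{6}$$

*Proof.* We have $Q(\rho)=\int_\Gamma a\rho\Lambda\rho+O(\|\rho\|_{L^2}^2)$. If $a<0$ somewhere, rapidly oscillating functions supported there violate (5).

If $a>0$, Gårding's inequality holds. A failure of coercivity then yields a nonzero $\rho\in H^{1/2}$ with $\int h\rho=0$ and $Q(\rho)=0$. By (5), $P\rho\in\mathbb Rh$. Hence $\rho$ is smooth, contrary to nondegeneracy.

The constraint gives $\int h\rho=O(\|\rho\|_{C^1}^2)$, so Taylor's formula for $L$ gives
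$$J(\Omega_\rho)-J(\Omega)\ge c_1\|\rho\|^2_{H^{1/2}}-C\|\rho\|_{C^1}^3,\qquad c_1>0.$$
Splitting $\rho$ at frequency $s\ge1$, we get $\|\rho\|_{C^1}\le Cs^{d/2}\|\rho\|_{H^{1/2}}+Cs^{-d}\|\rho\|_{C^{d+1}}$. Optimizing in $s$ gives $\|\rho\|^3_{C^1}\le C\|\rho\|^2_{H^{1/2}}\|\rho\|_{C^{d+1}}$, and (6) follows. ■

For $d=2$, inequality (6) makes $\Omega$ an isolated local minimum in Fujii's sense, since his fourth-order Sobolev norms dominate the $C^3$ norm.

In the rest of this section, the data and the stationary domain are analytic. Then $u$, $p$ and the harmonic extensions $\tilde\alpha,\tilde\beta$ of $\alpha,\beta$ are analytic on $\overline\Omega$, by Morrey, Nirenberg (1957).

Given $\psi$ on $\Gamma$, let $\varphi$ solve $\Delta\varphi=k\varphi$ with $\partial_n\varphi+\varphi=\psi$. Its trace is $\rho=(\Lambda+1)^{-1}\psi$, and
$$\mathcal H(\alpha\rho)=\tilde\alpha\varphi-2G(\nabla\tilde\alpha\cdot\nabla\varphi).$$
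The same formula holds with $\beta$ in place of $\alpha$. Substitution into (3) gives
$$P=(2a+R)(\Lambda+1), \tag{7}$$
where
$$\begin{aligned}R\psi={}&(b-2a+\beta\partial_n\tilde\alpha+\alpha\partial_n\tilde\beta)\varphi-2\beta\,\partial_nG(\nabla\tilde\alpha\cdot\nabla\varphi)-2\alpha\,\partial_nG(\nabla\tilde\beta\cdot\nabla\varphi)\\&+\alpha\,\partial_nG\big(g_{vv}[\tilde\alpha\varphi-2G(\nabla\tilde\alpha\cdot\nabla\varphi)]\big).\end{aligned} \tag{8}$$
Fix $q>d$. The map $\psi\mapsto\varphi$ is bounded from $L^q(\Gamma)$ to $W^{1,q}(\Omega)$, and $G$ is bounded from $L^q(\Omega)$ to $W^{2,q}(\Omega)$. Hence $R:L^q(\Gamma)\to C(\Gamma)$ is bounded.

The nearest-point projection $\pi$ onto $\Gamma$ extends holomorphically to a retraction onto the complexification $\Gamma^{\mathbb C}\subset\mathbb C^d$. Near $\Gamma$, each point of $\Gamma^{\mathbb C}$ has a unique representation $z=\pi(x+iy)$ with $x\in\Gamma$ and $y\in T_x\Gamma$ small. We write
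$$z=(x,y),\qquad r(z)=|y|,\qquad T_\delta=\{r\le\delta\}.$$
A family of functions on $\Gamma$ is *uniformly analytic* if its members extend holomorphically, with a common bound, to a common neighbourhood of $\Gamma$ in $\Gamma^{\mathbb C}$.

Let $U$ be such a neighbourhood. If $\delta$ is small, every bounded holomorphic function $\Theta$ on $U$ is a uniform limit of polynomials on $T_\delta$, and
$$\sup_{T_\delta}|\Theta|\le\big(\sup_\Gamma|\Theta|\big)^{3/4}\big(\sup_U|\Theta|\big)^{1/4}. \tag{9}$$
The first assertion is the Oka–Weil theorem applied to $\Theta\circ\pi$, since a compact subset of $\mathbb R^d$ has a basis of polynomially convex neighbourhoods in $\mathbb C^d$. The second is the two-constants theorem applied to $\zeta\mapsto\Theta(\pi(x+\zeta y/|y|))$ on a half-disc.

For a small map $W:\Gamma\to\mathbb C^d$, put $\Phi_W(x)=\pi(x+W(x))$.

**LEMMA 2.2** *For some $\epsilon_0>0$ there is a holomorphic family of bounded operators $R_W:L^q(\Gamma)\to C(\Gamma)$, defined for $W\in C^3(\Gamma;\mathbb C^d)$ with $\|W\|_{C^1}<\epsilon_0$, with the following property. For every polynomial $\psi$, the function $R\psi$ extends holomorphically to a neighbourhood of $\Gamma$ independent of $\psi$, and*
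$$(R\psi)\circ\Phi_W=R_W(\psi\circ\Phi_W). \tag{10}$$
*Moreover, $R$ and $\Lambda$ map uniformly analytic families to uniformly analytic families.*

*Proof.* Extend $\Phi_W$ to $\overline\Omega$ as $x+\chi(x)(\Phi_W(\pi x)-\pi x)$, where $\chi$ is a cutoff equal to one near $\Gamma$. For real $W$ this is a diffeomorphism of $\overline\Omega$. Define $R_W$ by transporting every operation in (8) by this diffeomorphism. Then (10) holds for real $W$.

The transported coefficients are analytic expressions in $\Phi_W$ and its derivatives, so they extend holomorphically to complex $W$. The coefficients of the weak Robin and Dirichlet problems differ from the original ones by $O(\|W\|_{C^1})$ in the uniform norm. Both problems therefore remain uniquely solvable in $W^{1,q}$.

The transported Dirichlet operator $W^{2,q}\cap W^{1,q}_0\to L^q$ is a small perturbation of $\Delta$ plus compact lower-order terms. It has index zero and is injective, so it is invertible. Thus (8) defines a holomorphic family $R_W$.

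Now take constant vectors $W=w$. For fixed $x\in\Gamma$, the function $w\mapsto R_w(\psi\circ\Phi_w)(x)$ extends $(R\psi)\circ\pi$ holomorphically to a complex ball of fixed radius about $x$. If two such balls intersect, their intersection is convex and meets $\mathbb R^d$, so the extensions agree. After decreasing $\epsilon_0$, both sides of (10) are holomorphic in $W$, and (10) follows from the real case.

The same argument with small constant $w$ gives uniform bounds when $\psi$ ranges over a uniformly analytic family. It applies to $\Lambda$ on solving the transported Dirichlet problem in $C^{2,1/2}$. ■

For a compact neighbourhood $K$ of $\Gamma$ in $\Gamma^{\mathbb C}$, let $B(K)$ be the closure of the polynomials in the norm $\|\psi\|_K=\max_K|\psi|$. By Cauchy's estimates this norm dominates every $C^m(\Gamma)$ norm. An operator is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. Compact perturbations preserve this property and the index $\dim\ker-\operatorname{codim}\operatorname{ran}$; see Kato (1966, Chapter IV).

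**THEOREM 2.1** *Let the data and the stationary domain be analytic, and let $A\not\equiv0$ be analytic on $\Gamma$. Every neighbourhood of $\Gamma$ in $\Gamma^{\mathbb C}$ contains a compact neighbourhood $K$, the closure of a connected open set, such that on $B(K)$ multiplication by $A$ is bounded below and $R$ is compact.*

*If $A=a\not\equiv0$ has a zero on $\Gamma$, then $2a+R$ is upper semi-Fredholm on $B(K)$ with index at most $-2$. For $d\ge3$ the index is $-\infty$.*

*Proof.* We enlarge a tube slightly, so that every polynomial attains its maximum modulus away from the zeros of $A$.

Fix $\delta_0$ such that $A$ is holomorphic near $T_{\delta_0}$, and let $Z$ be its zero set there. Put $\ell(z)=\min\{1,\operatorname{dist}(z,Z)\}$.

*Step 1: the tube.* The zeros of exact order $m$ form a difference of two analytic sets, hence a countable union of complex submanifolds $\Sigma$. By Sard's theorem, there are arbitrarily small $\delta>0$ that are regular values of $r$ on every $\Sigma\setminus\Gamma$, for every $m$. Fix such a $\delta$, small enough for the estimates below.

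Let $z\in Z\cap T_\delta$ have order $m$. Take holomorphic coordinates centred at $z$, and let $A_m$ be the leading homogeneous part of $A$. Choose a vector $e$ with $A_m(e)\ne0$.

If $r(z)=\delta$, we can choose $e$ in the complex tangent hyperplane $H$ of $\partial T_\delta$. Indeed, by the choice of $\delta$, a manifold $\Sigma$ through $z$ has a tangent vector $e'\notin H$. All derivatives of $A$ of order $m-1$ vanish along $\Sigma$, so $\partial_{e'}A_m=0$. If $A_m$ vanished on $H$, it would vanish on $H+\mathbb Ce'$, which is the whole space. (For $d=2$, the choice of $\delta$ simply ensures that $Z$ misses $\partial T_\delta$.)

*Step 2: the discs.* On the circle $\{\zeta e:|\zeta|=s\}$, with $s$ small, we have $\ell\ge c_1s$ for some $c_1>0$, because $A_m(e)\neq0$. We also have $r\le\delta+Cs^2$ there. For small $s$ the circle therefore lies in the open set
$$O=\{z'\notin Z:\ r(z')<\delta(1+\ell(z')/4)\},$$
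and so do its small translates. Apply the maximum principle on the translated discs, and cover $Z\cap T_\delta$ by finitely many of the resulting neighbourhoods. We obtain an open set $V\supset Z\cap T_\delta$ and a compact set $S\subset O$ with
$$\sup_V|\psi|\le\sup_S|\psi|\quad\text{for all polynomials }\psi. \tag{11}$$

*Step 3: the set $K$.* Take $\epsilon>0$ with $12\epsilon\le\ell$ on $S$. Mollifying $(\ell-2\epsilon)_+$ gives a smooth $1$-Lipschitz function $\eta$ with
$$(\ell-3\epsilon)_+\le\eta\le(\ell-\epsilon)_+ .$$
Put
$$\Xi(x,y)=\big(x,(1+\eta(x,y))y\big),\qquad K=\Xi(T_\delta).$$
The map $\Xi$ preserves the rays in the fibres, and its derivative along them is at least $1-C\delta$. It is thus a diffeomorphism near $T_\delta$, and $T_\delta\subset K\subset T_{2\delta}$. Since $|\Xi(z)-z|\le C\delta\ell(z)\le\ell(z)/2$, we have $K\cap Z=T_\delta\cap Z$.

We claim that $S\subset K$. Let $z\in S$ with $r(z)>\delta$, and let $z'$ be the point of its ray with $r(z')=\delta$. Then $|z-z'|\le\ell(z)/2$, so
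$$\eta(z')\ge\ell(z)/2-3\epsilon\ge\ell(z)/4.$$
Hence $z$ lies between $z'$ and $\Xi(z')$, which proves the claim.

By (11), every polynomial attains its maximum modulus over $K$ on $S\cup(K\setminus V)$. This is a compact subset of $K\setminus Z$. Therefore $\|A\psi\|_K\ge c_2\|\psi\|_K$ with $c_2>0$. For small $\delta$, polynomial approximation shows that $A\in B(K)$, and that $R\psi\in B(K)$ for every polynomial $\psi$.

*Step 4: compactness.* Let $\Pi_x$ be the orthogonal projection onto $T_x\Gamma$. For $(x_0,y_0)\in T_\delta$ define
$$Y_0(x)=e^{-|x-x_0|^2}\Pi_xy_0,\qquad Y(x)=\big(1+\eta(x,Y_0(x))\big)Y_0(x).$$
These fields form a compact subset of $C^3$. They satisfy $\|Y\|_{C^1}\le C\delta$, where $C$ is independent of $\epsilon$ because $\eta$ is $1$-Lipschitz. So the operators $R_{iY}$ are defined and uniformly bounded.

We have $\Phi_{iY}(x)=\Xi(x,Y_0(x))\in K$, and the points $\Phi_{iY}(x_0)$ exhaust $K$. For $|x-x_0|\ge s>0$, the point $\Phi_{iY}(x)$ belongs to $K_s=\Xi(T_{\delta\exp(-s^2)})$, a compact subset of the interior of $K$. Hence (10) gives
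$$\|R\psi\|_K\le C\sup_Y\|\psi\circ\Phi_{iY}\|_{L^q(\Gamma)}\le Cs^{(d-1)/q}\|\psi\|_K+C\max_{K_s}|\psi|$$
for every $s>0$. Thus $R$ extends to $B(K)$, and Montel's theorem shows that it is compact. By continuity, the extension agrees with (8) on $\Gamma$.

*Step 5: the index.* For $A=a$, the index of $2a+R$ is $-\operatorname{codim}aB(K)$. If $a$ has two zeros on $\Gamma$, the evaluations at them annihilate $aB(K)$. If it has only one zero $x_0$, it does not change sign, since $\Gamma\setminus\{x_0\}$ is connected. Then $\nabla_\Gamma a(x_0)=0$, so the value and a tangential derivative at $x_0$ both annihilate $aB(K)$. In both cases the codimension is at least two. For $d\ge3$ the complex zeros are not isolated, so $Z\cap K$ is infinite, and so is the codimension. ■

## 3. Sufficiency for generic data

We use a very weak notion of local minimum.

**DEFINITION 3.1** A smooth domain with $I(\Omega)=c$ is a *local minimum* if $J(\Omega_\rho)\ge J(\Omega)$ for all $\rho$ in some $C^\infty$-neighbourhood of zero that satisfy $I(\Omega_\rho)=c$.

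Given analytic data and $\varepsilon>0$, consider the perturbations
$$f_t=f+\sum_\gamma t^1_\gamma\frac{x^\gamma}{\gamma!},\qquad g_t=g+\sum_\gamma(t^2_\gamma+t^3_\gamma v)\frac{x^\gamma}{\gamma!},\qquad |t^i_\gamma|\le\varepsilon, \tag{12}$$
where $\gamma$ runs over all multi-indices. The parameters form a compact cube $\mathcal T$, which we equip with the product of the normalized Lebesgue measures. A *slice* of $\mathcal T$ is obtained by letting finitely many coordinates vary and fixing all the others. We can now state the main result.

**THEOREM 3.1** *Let $k\ge0$, $h>0$, $f$ and $g$ be real-analytic, and consider the data (12).*

*(i) For almost every $t$, the function $\partial_nu\,\partial_np$ has no zero on the boundary of any analytic stationary domain, whatever its multiplier and its weighted volume.*

*(ii) Given $c$, for almost every $t$ all analytic stationary domains with $I(\Omega)=c$ are nondegenerate.*

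*Proof. Step 1: reduction to compact sets.* By separability, the analytic domains are covered by countably many charts $\sigma\mapsto\Omega_\sigma$, each centred at an analytic domain with boundary $\Gamma_0$. In each chart the analytic functions $\sigma$ form a countable union of uniformly analytic families $\mathcal A$ that are compact in $C^3(\Gamma_0)$. It suffices to treat one such family and a compact interval of multipliers.

Consider the following compact sets of triples $w=(\sigma,\lambda,t)$, where the conditions are imposed on $\partial\Omega_\sigma$:
$$\mathcal S_1=\{E\equiv0,\ a\text{ has a zero}\},\qquad \mathcal S_2=\{F\equiv\alpha\equiv0\},\qquad \mathcal S_3=\{F\equiv\beta\equiv0\}.$$
By analyticity and connectedness, a point of $\mathcal S_1$ with $a\equiv0$ lies in $\mathcal S_2\cup\mathcal S_3$.

For almost every $t$, the function $g_t(\cdot,0)/h$ is a Morse function. This follows from Sard's theorem applied to the coordinates $t^2_\gamma$ with $|\gamma|\le1$. For such $t$, the functions $F$ and $\partial_nF$ cannot both vanish identically on a hypersurface.

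Call a point of $\mathcal S_1$ *relevant* if $a\not\equiv0$, and a point of $\mathcal S_2$ or $\mathcal S_3$ relevant if $\partial_nF\not\equiv0$. To prove (i), we must show that the relevant points project into a null subset of $\mathcal T$.

*Step 2: a covering argument.* Let $\mathcal S$ be one of the three sets. Choose $N$ coordinates of $t$, and on the corresponding slices use the norm $\|\sigma\|_{C^3}+|\lambda|+\sum_{j=1}^N|t_j|$. Let $\Pi$ be a linear map with $N-1$ components. Each component is $\lambda$, one of the $t_j$, or the value of $\sigma$ at a point of a fixed countable dense subset of $\Gamma_0$.

Call $w\in\mathcal S$ *thin* if, for some such choice and some integer $M$,
$$\|w'-w\|\le M\,|\Pi(w'-w)| \tag{13}$$
for all $w'\in\mathcal S$ in the slice of $w$ with $\|w'-w\|<1/M$.

There are countably many choices. For each of them, the points satisfying (13) form a Borel set, since its complement in $\mathcal S$ is $\sigma$-compact. Its projection to $\mathcal T$ is a Suslin set, hence measurable.

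Within a slice, this Borel set is a finite union of pieces of diameter less than $1/M$. On each piece, $w$ is a Lipschitz function of $\Pi w\in\mathbb R^{N-1}$. The projection therefore meets each slice in a null subset of $\mathbb R^N$. By Fubini's theorem, the thin points project onto a null set.

*Step 3: relevant points of $\mathcal S_1$ are thin.* Let $w$ be such a point, with domain $\Omega$ and boundary $\Gamma$. To an increment $\sigma'-\sigma$ associate the normal displacement
$$\rho(x+\sigma n_0)=(\sigma'-\sigma)(x)\;n_0(x)\cdot n(x+\sigma n_0)$$
on $\Gamma$, where $n_0$ is the normal of $\Gamma_0$. Put $\psi=(\Lambda+1)\rho$.

As $\sigma'$ ranges over $\mathcal A$, the functions $\psi$ and $(2a+R)\psi$ are uniformly analytic, by Lemma 2.2. Let $U$ be a bounded neighbourhood of $\Gamma$ to which they and $h$ extend with a common bound. Apply Theorem 2.1 with $A=a$, taking $K$ so thin that polynomial approximation and (9) hold on $K$ for this $U$. Write $B=B(K)$.

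By (7), the linearization of $E$ in the domain and the multiplier is
$$\mathcal L:B\times\mathbb C\to B,\qquad \mathcal L(\psi,\mu)=(2a+R)\psi-\mu h .$$
The tangential part of the displacement contributes nothing, because $E\equiv0$. The operator $\mathcal L$ is upper semi-Fredholm of index at most $-1$. Its range therefore has codimension at least $N=\dim\ker\mathcal L+1$.

The derivatives $\partial E/\partial t^2_\gamma=x^\gamma/\gamma!$ span a dense subspace of $B$. We can thus choose $N$ of them, $e_1,\dots,e_N$, that are independent modulo the range of $\mathcal L$. We let the corresponding coordinates of $t$ vary. The operator
$$\tilde{\mathcal L}(\psi,\mu,\tau)=\mathcal L(\psi,\mu)+\sum_{j=1}^N\tau_je_j$$
has closed range and a kernel of dimension $N-1$.

Let $w'\in\mathcal S_1$ lie in the slice of $w$, and let $(\psi,\mu,\tau)$ correspond to $w'-w$. Since $E$ vanishes at both points, Taylor's formula gives $\tilde{\mathcal L}(\psi,\mu,\tau)=O(\|w'-w\|^2)$ uniformly on $\Gamma$. The same function is bounded on $U$, uniformly in $w'$. By (9),
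$$\|\tilde{\mathcal L}(\psi,\mu,\tau)\|_K\le C\|w'-w\|^{3/2}.$$
As the range is closed, the same bound holds for the distance from $(\psi,\mu,\tau)$ to $\ker\tilde{\mathcal L}$. The map $\psi\mapsto\sigma'-\sigma$ is bounded from $B$ to $C^3(\Gamma_0)$. Hence
$$\operatorname{dist}(w'-w,\mathcal N)\le C\|w'-w\|^{3/2} \tag{14}$$
for a fixed complex vector space $\mathcal N$ of dimension at most $N-1$.

The permitted components of $\Pi$ separate points, so we can choose $\Pi$ injective on $\mathcal N$. Then (14) gives
$$\|w'-w\|\le C|\Pi(w'-w)|+C\|w'-w\|^{3/2},$$
and (13) follows for large $M$.

*Step 4: relevant points of $\mathcal S_2$ and $\mathcal S_3$ are thin.* On $\mathcal S_2$ we use the equations $F\equiv0$ and $\alpha(x_1)=\alpha(x_2)=0$, where $x_1,x_2$ are the boundary points over two distinct fixed points of $\Gamma_0$. Apply Theorem 2.1 with $A=\partial_nF$, and use $\rho$ in place of $\psi$. The linearization is now
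$$\mathcal L:B\times\mathbb C\to B\times\mathbb C^2,\qquad \mathcal L(\rho,\mu)=(A\rho-\mu h,\ l_1\rho,\ l_2\rho),$$
with bounded functionals $l_1,l_2$. It is upper semi-Fredholm of index at most $0+1-2=-1$.

Up to the factor $1/\gamma!$, the derivatives with respect to $t^2_\gamma$ and $t^1_\gamma$ are
$$(x^\gamma,0,0)\qquad\text{and}\qquad\big(0,\ (\partial_nGx^\gamma)(x_1),\ (\partial_nGx^\gamma)(x_2)\big).$$
They span a dense subspace of $B\times\mathbb C^2$. Indeed, polynomials are dense in $C(\overline\Omega)$, and the range of the bounded operator $\partial_nG:C(\overline\Omega)\to C(\Gamma)$ contains every smooth function. The argument of Step 3 now applies.

On $\mathcal S_3$ we use $\beta$ and $t^3_\gamma$ in place of $\alpha$ and $t^1_\gamma$, and obtain the same parameter derivatives. This proves (i).

*Step 5: nondegeneracy.* By (i), it suffices to consider, for each integer $j$, the compact set of degenerate stationary triples with $I=c$ and $|a|\ge1/j$. At such a triple, $\mathcal M$ is Fredholm of index zero. If a null vector $(\rho,\mu)$ is orthogonal to every $(x^\gamma,0)$, then $\rho=0$, and hence $\mu=0$. So some $N$ of the coordinates $t^2_\gamma$ make the linearization of $(E,I)$ surjective. This remains true at nearby triples.

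Near the given triple, the solutions in each slice therefore form a smooth $N$-dimensional manifold. The degenerate ones are critical points of its projection to $\mathbb R^N$. Compactness and the theorems of Sard and Fubini give (ii). ■

Together with Lemma 2.1, this closes the gap between the necessary and the sufficient conditions.

**COROLLARY 3.1** *Let the data be as in Theorem 3.1, and fix $c$. For almost every $t$, the following are equivalent for every analytic domain with $I(\Omega)=c$:*

*(a) $\Omega$ is a local minimum;*

*(b) $\Omega$ satisfies the necessary conditions (5);*

*(c) $\Omega$ satisfies (5) with $Q(\rho)>0$ for $\rho\ne0$;*

*(d) $\Omega$ satisfies the growth inequality (6).*

For local minima, analyticity can be dispensed with.

**THEOREM 3.2** *Fix $c$ and smooth functions $k\ge0$, $h>0$. For a residual set of pairs $(f,g)\in C^\infty(\mathbb R^d)\times C^\infty(\mathbb R^{d+1})$, every smooth local minimum has $\partial_nu\,\partial_np>0$ on $\Gamma$, has an $H^{1/2}$-coercive second variation on $\{\int_\Gamma h\rho=0\}$, and satisfies (6).*

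*Proof.* Take countably many charts covering the smooth domains. In each, take a countable base of the $C^\infty$ topology consisting of $C^m$-balls $\mathcal U$ of smooth functions, with closures inside the chart. Let $\mathcal K$ be the closure in $C^3$ of $\{\sigma\in\mathcal U:I(\Omega_\sigma)=c\}$. We use only values of $m$ so large that $\mathcal K$ is compact and, by interpolation,
$$\|\sigma-\sigma'\|_{C^3}\le C\|\sigma-\sigma'\|_{L^2}^{6/7}\qquad(\sigma,\sigma'\in\mathcal K). \tag{15}$$
Every smooth local minimum belongs to some $\mathcal U$ and minimizes $J$ on the corresponding $\mathcal K$.

Fix $\mathcal U$. Let $\mathcal D$ be the set of pairs $(f,g)$ for which some minimizer $\sigma_0$ of $J$ on $\mathcal K$ belongs to $\mathcal U$ and is degenerate or has a zero of $a$. By Lemma 2.1, it suffices to prove that $\mathcal D$ is nowhere dense. We show that arbitrarily near each point of $\mathcal D$ there is a nonempty open set disjoint from $\mathcal D$.

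Let $(f,g)\in\mathcal D$ and $\Omega=\Omega_{\sigma_0}$. Choose a smooth function $\omega(x)$ that is negative in $\Omega$ and positive outside $\overline\Omega$, with $\nabla\omega\ne0$ on $\Gamma$. Add a small positive multiple of $\omega$ to $g$. This leaves $u$, $p$ and the stationarity of $\Omega$ unchanged, and gives
$$J(\Omega_\sigma)-J(\Omega)\ge c_1\|\sigma-\sigma_0\|_{L^2}^2\qquad(\sigma\in\mathcal K) \tag{16}$$
with $c_1>0$. Thus $\sigma_0$ is now the only minimizer, and it is nondegenerate.

Suppose first that $a>0$. Then $\mathcal M$ is invertible. For nearby data, all minimizers on $\mathcal K$ are near $\sigma_0$ in $C^3$. By the equation $E=0$, the multipliers of the stationary ones are near that of $\sigma_0$. Positivity of $a$ and invertibility persist, so these data lie outside $\mathcal D$.

Suppose next that $a(x_0)=0$. Consider
$$f_\epsilon=f+\epsilon s_1,\qquad g_\epsilon=g+\epsilon s_2v+\theta_\epsilon(x),$$
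and let $a_\epsilon$ be the corresponding function on $\Gamma$; it does not depend on $\theta_\epsilon$. By Hopf's lemma, $\partial_nG1>0$. The derivative of $(\alpha,\beta)(x_0)$ at $\epsilon=0$ is therefore an invertible triangular linear function of $(s_1,s_2)$. We can thus choose these constants so that, for small $\epsilon>0$,
$$a_\epsilon(x_0)\le-c_2\epsilon^2,\qquad c_2>0. \tag{17}$$
Let $\theta_\epsilon$ be the extension of $a_\epsilon-a$ to $\mathbb R^d$ by a fixed continuous linear extension operator. Then $\Omega$ is stationary for all $\epsilon$, with the same multiplier.

The difference $L_\epsilon-L_0$ of the Lagrangians has zero derivative at $\sigma_0$, and its second derivative is $O(\epsilon)$. If $\sigma_0+\xi$ minimizes $J_\epsilon$ on $\mathcal K$, then (16) gives
$$c_1\|\xi\|_{L^2}^2\le C\epsilon\|\xi\|_{C^3}^2.$$
By (15), $\|\xi\|_{C^3}\le C\epsilon^3$. In view of (17), for small $\epsilon$ every minimizer of $J_\epsilon$ on $\mathcal K$ has $\min a<0$. By compactness, the same holds for all data near $(f_\epsilon,g_\epsilon)$. By Lemma 2.1, none of these minimizers belongs to $\mathcal U$. Hence these data lie outside $\mathcal D$. ■

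If $f$ has no zero, as for the torsion function, Hopf's lemma gives $\alpha\ne0$. Both theorems then hold with $f$ fixed and only $g$ perturbed: the set $\mathcal S_2$ is empty, and we can take $s_1=0$.

**EXAMPLE 3.1** Let $k=0$ and $h=1$, and let $c$ be the volume of the unit ball. Put
$$u_*=x_1(|x|^2-1),\qquad f=\Delta u_*=(2d+4)x_1,\qquad g=fv+|\nabla u_*|^2+|x|^2-1 .$$
Integration by parts gives, for every domain,
$$J(\Omega)=\int_\Omega|\nabla(u-u_*)|^2dx+\int_\Omega(|x|^2-1)\,dx .$$
The unit ball is therefore the unique global minimizer. On it we have $u=p=u_*$, $\lambda=0$, $\alpha=\beta=2x_1$ and $b=2$. By (4),
$$Q(\rho)=\int_\Omega|\nabla\phi|^2dx+\int_\Gamma\rho^2>0\qquad(\rho\ne0),$$
so Fujii's strict condition holds.

However, $\alpha$ changes sign. It continues to do so for all domains in a fixed $C^3$-neighbourhood of the ball and all sources near $f$. By Theorem 3.1, if $\varepsilon$ is small, this neighbourhood contains no analytic stationary domain for almost every $t$. By Theorem 3.2, it contains no smooth local minimum for a residual set of nearby smooth data.

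## 4. Concluding remarks

For generic data, the second variation is elliptic and nondegenerate at analytic stationary domains and at smooth local minima. Special data can violate either property. Example 3.1 violates ellipticity. The torsion example of Fujii (1994) violates nondegeneracy: for the unit disk, formula (4) gives
$$Q(\rho)=\frac14\int_\Gamma\rho\Lambda\rho-\frac14\int_\Gamma\rho^2 .$$
The second term is missing in that example, and it makes $Q$ vanish on translations.

Our theorems concern domains with connected boundary. They do not cover domains of finite smoothness, nor smooth non-analytic stationary domains that are not local minima. We do not know whether Theorem 3.1(i) extends to these.

The results also bear on the existence problem raised by Fujii. In a class of domains on which the boundary flux of the state must change sign, and continues to do so for nearby sources, smooth local minima generically do not exist. It would be interesting to describe the optimal sets that replace the ball in Example 3.1.
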